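\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\newcommand{\Qe}{Q_{\exp}}
\newcommand{\Loj}[1]{(\textup{\L}_{#1})}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}{Proposition}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfntn}{Definition}[section]
\newtheorem{rmrk}{Remark}[section]

\title{Optimal generators for the constructive Farkas lemma in finite dimension:
H\"older rates and lower bounds}
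\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constructive Farkas lemma of Pouchol, Tr\'elat and Zhang solves $Ax=b$, $x\in P$, up to a tolerance $\e$, by minimising the gauge of a set $K$ that generates the cone $P$. We study, in finite dimension, how fast the optimal value converges as $\e\to0$ when $K$ is chosen as well as possible before the data $(A,b)$ are known. With the usual generator, convergence can be logarithmic. We prove that every convex cone in $\R^n$ definable in $\R_{\mathrm{an},\exp}$, closed or not, has a generator giving a H\"older rate for all feasible data. The exponent depends \emph{only on $n$}, while the multiplicative constant depends on the data. For products of semidefinite cones, $p$-norm cones and three-dimensional exponential and power cones, we find the best worst-case exponent for $m$ equations: it is $2^{-\min(m-1,\ell)}$, where $\ell$ is the sum of the distances to polyhedrality of the factors. The lower bound holds for every generator, along a sequence of tolerances. Finally, on a product of two or more exponential cones, no generator containing a relative neighbourhood of the origin gives a H\"older rate for all data. Without definability, no rate can be guaranteed, even for closed cones in $\R^3$.
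\end{abstract}

\tableofcontents

\section{Introduction and main results}

Let $X=\R^n$ and $Y=\R^m$ be Euclidean spaces, and let $P\subset X$ be a convex cone containing $0$, not necessarily closed. We consider the equation
\begin{equation}\label{problem}
Ax=b,\qquad x\in P.
\end{equation}
Throughout, \textbf{data} (with $m$ equations) means a linear map $A:X\to Y$ together with a vector $b\in A(P)\setminus\{0\}$. A \textbf{generator} of $P$ is a compact convex set $K\ni0$ such that $\cone(K)=P$. Its gauge is $j_K$ and its support function is $\sigma_K$.

\subsection{The constructive Farkas lemma and its rate of convergence}

Given a generator $K$ and $\e\geq0$, Pouchol, Tr\'elat and Zhang \cite{PTZ} attach to \eqref{problem} the primal value and the dual functional
\[
\pi_\e=\inf\big\{\tfrac12j_K^2(x):\ \|Ax-b\|\leq\e\big\},\qquad
J_\e(y)=\tfrac12\sigma_K^2(A^\ast y)-\scl by+\e\|y\|.
\]
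We use the following part of their results \cite[Theorem 1.5 and Proposition 2.1]{PTZ}.

\begin{thrm}[Pouchol, Tr\'elat, Zhang]\label{thm-ptz}
For $\e\geq0$, the infimum $\pi_\e$ is attained and equals $-\inf J_\e$. For $0<\e<\|b\|$, the functional $J_\e$ has a unique minimiser $y^\star_\e$, and every primal minimiser $x_\e^\star$ belongs to $\partial(\tfrac12\sigma_K^2)(A^\ast y_\e^\star)$.
\end{thrm}

The number $\sqrt{2\pi_0}$ is the best constant $C$ in their Farkas inequality $\scl by\leq C\sigma_K(A^\ast y)$. Working with a positive tolerance underestimates it by the \textbf{gap}
\[
\Delta(\e)=\sqrt{2\pi_0}-\sqrt{2\pi_\e}.
\]
The gap is $O(\e)$ when $J_0$ has a minimiser, but such a minimiser need not exist \cite[Section 4]{PTZ}.

\begin{dfntn}
A generator $K$ has \textbf{exponent} $\alpha\in(0,1]$ on the data $(A,b)$ if, as $\e\to0$ and for any choice of primal minimisers,
\begin{equation}\label{rate}
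\Delta(\e)=O(\e^\alpha),\qquad \|y_\e^\star\|=O(\e^{\alpha-1}),\qquad
\dist\big(x_\e^\star,P\cap A^{-1}(b)\big)=O(\e^\alpha).
\end{equation}
The constants may depend on $K$, $A$ and $b$.
\end{dfntn}

For a closed cone, the default choice in \cite{PTZ} is the \emph{canonical generator} $P\cap\overline{B(0,1)}$. It can be very slow. On the exponential cone
\[
\Qe=\{x\in\R^3:\ x_2>0,\ x_3\geq x_2e^{x_1/x_2}\}\cup\{x\in\R^3:\ x_1\leq0,\ x_2=0,\ x_3\geq0\},
\]
there are data for which it gives $\Delta(\e)\geq1/(2\log(1/\e))$ for small $\e$. On the $p$-norm cone of $\R^3$, its worst-case exponent is at most $1/p$ (Remark~\ref{rk-canonical}).

The possibility of an ``optimal'' generator is raised in \cite[Section 1.5]{PTZ}. We give this question a quantitative meaning: \emph{what is the best exponent that one generator can have on all data?}

\subsection{Main contributions}

\begin{itemize}
\item For products of the standard cones of conic optimisation, we determine the best exponent. It does not depend on how flat the factors are: an exponential cone costs exactly as much as a second-order cone.
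\item For every cone definable in $\R_{\mathrm{an},\exp}$, we construct a generator whose exponent depends only on the dimension. In particular, for semialgebraic cones, the degree plays no role in this exponent.
\item We show that definability cannot be dropped, and that a generator with a positive exponent may be forced to contain no relative neighbourhood of $0$. Thus the general generators of \cite{PTZ} are needed for some closed cones too.
\end{itemize}

\paragraph{Algorithmic viewpoint.}
Call a generator \textbf{smooth} if $\tfrac12\sigma_K^2$ has a Lipschitz gradient. The generators in our positive results are smooth, like the canonical one. Hence the uniqueness hypothesis (H) of \cite{PTZ} holds for every $A$, and $x_\e^\star=\nabla(\tfrac12\sigma_K^2)(A^\ast y^\star_\e)$.

\paragraph{Related literature.}
The closest works concern error bounds for conic systems without constraint qualification, obtained by facial reduction \cite{BW}. Sturm \cite{Sturm} proved bounds with exponent $2^{-d}$ for semidefinite systems requiring $d$ reduction steps, and gave a chain of equations showing sharpness. Louren\c co \cite{Lourenco} treated symmetric cones, using the distance to polyhedrality of \cite{LMT}. Tight bounds are known for $p$-norm cones \cite{LLPp}, for power cones \cite{LLLP} and for the exponential cone \cite{LLPexp}, where no H\"older bound holds in general. For a class of three-dimensional cones, the exponent $1/2$ is known to be generic \cite{WLP}.

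These bounds are stated on balls, so they describe the canonical generator. Here the generator varies. Our upper bounds cover all data, including those for which the cone has no H\"older error bound. Our lower bounds must cope with gauges that are merely lower semicontinuous on $P$, for which a sharp error bound for the cone gives no information.

We borrow Sturm's chain, and the step-by-step propagation of errors from \cite{Sturm,Lourenco,LLPexp}. The use of Noetherianity to obtain uniform \L ojasiewicz exponents is in the spirit of Tougeron \cite{Tougeron}. We do not know an earlier source for the bound in terms of the dimension alone (Proposition~\ref{prop-strata}).

\subsection{Rates that a generator can achieve}

A set or a map is called \textbf{tame} if it is definable, with parameters, in the structure $\R_{\mathrm{an},\exp}$ \cite{DM}. This includes everything described by a first-order formula involving polynomials, exponentials, logarithms and real powers.

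\subsubsection{Products of standard cones}

A \textbf{block} is a cone $Q$ of one of the following types. The integer $\ell(Q)$ is its distance to polyhedrality.
\begin{itemize}
\item[(S)] The cone $\mathbb S^r_+$ of real positive semidefinite matrices of order $r\geq1$, with $\ell(Q)=r-1$.
\item[(N)] The cone $\{(x_0,\zeta)\in\R\times\R^r:\ \|\zeta\|_p\leq x_0\}$, where $r\geq2$ and $1<p<\infty$, with $\ell(Q)=1$.
\item[(T)] A tame, closed, nonpolyhedral convex cone in $\R^3$, with $\ell(Q)=1$.
\end{itemize}
Type (S) includes $\R_+$. Type (T) includes $\Qe$, the three-dimensional power cones and their duals.

\begin{thrm}\label{thm-standard}
Let $P=Q_1\times\dots\times Q_N$ be a product of blocks, let $\ell=\sum_a\ell(Q_a)$, and set
\[
\alpha(m)=2^{-\min(m-1,\,\ell)}.
\]
\begin{itemize}
\item[(i)] There is a smooth generator of $P$ which, for every $m\geq1$, has exponent $\alpha(m)$ on all data with $m$ equations.
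\item[(ii)] For every generator of $P$ and every $m\geq1$, there are data with $m$ equations such that
\[
\limsup_{\e\to0}\ \e^{-\alpha(m)}\Delta(\e)>0,\qquad
\limsup_{\e\to0}\ \e^{1-\alpha(m)}\|y^\star_\e\|>0.
\]
\end{itemize}
\end{thrm}

\begin{rmrk}
If all blocks are semidefinite or second-order cones, the bounds of \cite{Sturm,Lourenco} already give (i) with the canonical generator. In that case the new statement is (ii): no other generator has a better worst-case exponent.
\end{rmrk}

\subsubsection{Tame cones}

\begin{thrm}\label{thm-tame}
For every $n$ there is $\alpha_n>0$ such that every tame convex cone $P\subset\R^n$, closed or not, has a smooth generator with exponent $\alpha_n$ on all data.
\end{thrm}

The construction cuts the cone into finitely many pieces, within which tangencies with subspaces have an order bounded in terms of $n$. Each piece is then shrunk towards the origin, extremely fast, near its boundary.

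\subsection{Two obstructions}

The shrinking cannot be avoided. We write $\exp_k$ and $\log_k$ for the $k$-fold iterates of $\exp$ and $\log$.

\begin{thrm}\label{thm-ball}
Let $P=\Qe^N$ with $N\geq2$, and let $K$ be a generator containing $P\cap\overline{B(0,\rho)}$ for some $\rho>0$. There are data with $N+1$ equations such that
\[
\limsup_{\e\to0}\ \Delta(\e)\,\log_{N-1}(1/\e)>0.
\]
\end{thrm}

On the same cone, Theorem~\ref{thm-standard} gives a generator with exponent $2^{-N}$ on all data. The second obstruction shows that Theorem~\ref{thm-tame} has no counterpart for arbitrary closed cones, however slow a rate one accepts.

\begin{thrm}\label{thm-wild}
Let $\omega:(0,1]\to(0,\infty)$ tend to $0$ at $0$. There is a closed convex cone $P\subset\R^3$ such that, for every generator of $P$, some data with two equations satisfy
$\limsup_{\e\to0}\Delta(\e)/\omega(\e)=+\infty$.
\end{thrm}

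\subsection{Remarks and perspectives}

\paragraph{Size of $\alpha_n$.}
Theorem~\ref{thm-standard}, applied to products of copies of $\mathbb S^2_+$ and $\R_+$, forces $\alpha_n\leq2^{-\lfloor n/3\rfloor}$. Our proof that a positive $\alpha_n$ exists uses Noetherianity and gives no explicit value. We do not know whether $\alpha_n=c^{-n}$ is possible.

\paragraph{Scope.}
All results are finite-dimensional and asymptotic in $\e$ for fixed data. The lower bounds in the theorems hold along a sequence of tolerances. The general construction is not meant for computation, but Remark~\ref{rk-explicit} gives a simple substitute for the exponential cone.

\section{Mathematical framework}

\subsection{Notations and quoted results}

The letter $C$ denotes a constant that may change from line to line, and $\ri$ denotes the relative interior. The gauge $j_K$ is lower semicontinuous and sublinear, is finite exactly on $P$, and vanishes only at $0$. Every $x\in P$ lies in $j_K(x)K$, and $(\tfrac12j_K^2)^\ast=\tfrac12\sigma_K^2$; see \cite[Appendix A]{PTZ}.

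\subsubsection{Tame sets}

We use the basic properties of o-minimal structures \cite{Dries}. Tame sets are stable under first-order definitions, and tame subsets of $\R$ are finite unions of points and intervals. A tame family of nonempty sets has a tame selection. The closure of a tame subset of $\R^k$ with empty interior has dimension less than $k$. We also need two results of van den Dries and Miller \cite{DM}.
\begin{itemize}
\item[(T1)] Every tame set is a finite union of analytic cells, which can be chosen so that a given tame map is analytic on each of them.
\item[(T2)] Every tame function $(a,\infty)\to\R$ is eventually bounded by some $\exp_k$.
\end{itemize}
An analytic cell of dimension $k$ is locally closed. It is the image of $(0,1)^k$ under a tame analytic map which is a homeomorphism onto the cell.

\subsubsection{Analytic germs and differential polynomials}\label{sec-germs}

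Let $f$ be a real analytic germ at $0\in\R^j$, with zero set $Z(f)$, and let $\kappa\geq1$ be an integer. We say that $f$ satisfies $\Loj\kappa$ if
\[
\dist\big(x,Z(f)\cup\{0\}\big)^\kappa\leq C|f(x)|\qquad\text{for $x$ near $0$}.
\]
This is automatic if $f=0$ or $f(0)\neq0$. It is preserved by increasing $\kappa$, by linear changes of variables, and by multiplication by a unit.

For $k,r\geq1$, let $\mathcal R$ be the polynomial ring over $\mathbb Q$ in the symbols $\partial^\beta V_i$, where $\beta\in\N^k$ and $1\leq i\leq r$. A \textbf{sample} is an analytic map $V:\Omega_V\to\R^r$ on a nonempty connected open set $\Omega_V\subset\R^k$. Substituting $V$ in $h\in\mathcal R$ gives an analytic function $h[V]$ on $\Omega_V$. The Ritt--Raudenbush basis theorem \cite[Chapter III]{Kolchin} states that the radical differential ideals of $\mathcal R$ satisfy the ascending chain condition. We use it in the following form.
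\begin{itemize}
\item[(RR)] Every set $\mathcal E\subset\mathcal R$ has a finite subset $\mathcal E_0$ such that any sample with $h[V]\equiv0$ for all $h\in\mathcal E_0$ has $h[V]\equiv0$ for all $h\in\mathcal E$.
\end{itemize}

\subsection{The gap and the dual minimisers}

\begin{lmm}\label{lem-dual}
For $\alpha\in(0,1]$, we have $\Delta(\e)=O(\e^\alpha)$ if and only if $\|y_\e^\star\|=O(\e^{\alpha-1})$. The same holds with $o$ in place of $O$.
\end{lmm}

\begin{proof}
By Theorem~\ref{thm-ptz}, $\pi_t=\sup_y(-J_0(y)-t\|y\|)$. Hence $t\mapsto\pi_t$ is finite, convex, nonincreasing and lower semicontinuous on $[0,\infty)$, and therefore continuous. Testing with $y_\e^\star$ gives $\pi_t\geq\pi_\e-(t-\e)\|y_\e^\star\|$, so $-\|y_\e^\star\|$ is a subgradient at $\e$. Consequently,
\[
\e\|y_\e^\star\|\leq\pi_0-\pi_\e=\int_0^\e\|y_t^\star\|\,dt,\qquad 0<\e<\|b\|.
\]
Finally, $\pi_0>0$ and $\tfrac12\sqrt{2\pi_0}\,\Delta(\e)\leq\pi_0-\pi_\e\leq\sqrt{2\pi_0}\,\Delta(\e)$.
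\end{proof}

\subsection{Facial reduction inside a generator}

Given $z_1,\dots,z_d\in X$, put $L_0=X$, $L_i=\{z_1,\dots,z_i\}^\perp$ and $F_i=P\cap L_i$. We call $(z_i)$ a \textbf{reduction sequence} if each $\scl{z_i}{\cdot}$ is nonnegative and not identically zero on $F_{i-1}$. We say that \textbf{step $i$ has exponent} $\gamma\in(0,1]$ for $K$ if
\begin{equation}\label{step}
\dist(x,K\cap L_i)\leq C\scl{z_i}x^{\gamma}\qquad\text{for all }x\in K\cap L_{i-1}.
\end{equation}

To a generator $K$ we associate
\[
K^\sharp=\{x:\ j_K^2(x)+\|x\|^2\leq1\}.
\]
This is a generator of $P$, with gauge $(j_K^2+\|\cdot\|^2)^{1/2}$. It is smooth, because $\tfrac12\sigma_{K^\sharp}^2$ is the conjugate of a strongly convex function.

\begin{prpstn}\label{prop-reduction}
For any data $(A,b)$, there is a reduction sequence of length $d\leq\rank A-1$ with the following property. If its steps have exponents $\gamma_1,\dots,\gamma_d$ for a generator $K$, then $K^\sharp$ has exponent $\alpha=\gamma_1\cdots\gamma_d$ on $(A,b)$, with $\alpha=1$ if $d=0$.
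\end{prpstn}

\begin{proof}
Suppose that $b\in A(F_{i-1})\setminus\ri A(F_{i-1})$. By \cite[Theorem 11.6]{Rockafellar}, there is $y_i\perp b$ such that $\scl{y_i}\cdot$ is nonnegative and not identically zero on the cone $A(F_{i-1})$. Put $z_i=A^\ast y_i$. Then $b\in A(F_i)$ and $1\leq\dim A(F_i)<\dim A(F_{i-1})$. After $d\leq\rank A-1$ steps, we thus have $b\in\ri A(F_d)$.

Let $V=\operatorname{span}A(F_d)$. There are $\rho>0$ and a polytope $\Pi\subset F_d$ such that $b+v\in A(\Pi)$ for all $v\in V$ with $\|v\|\leq\rho$. By convexity, $j_K$ is bounded on $\Pi$.

Let $0<\e\leq1$, let $x^0$ be a primal minimiser for $K^\sharp$, and put $\lambda=j_K(x^0)$. Note that $\lambda$ is bounded independently of $\e$. Define $x^i$ as the projection of $x^{i-1}$ onto $\lambda(K\cap L_i)$. Since $\scl{z_i}{x^{i-1}}=\scl{y_i}{Ax^{i-1}-b}$, rescaling \eqref{step} gives
\[
\|x^i-x^{i-1}\|\leq C\|Ax^{i-1}-b\|^{\gamma_i}.
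\]
By induction, $\|x^d-x^0\|+\|Ax^d-b\|\leq C\e^\alpha$. Moreover, $j_K(x^d)\leq\lambda$.

Let $v=b-Ax^d\in V$. If $v=0$, put $\bar x=x^d$. Otherwise, put $t=\|v\|/\rho$, choose $w\in\Pi$ with $Aw=b+v/t$, and put $\bar x=(x^d+tw)/(1+t)$. In both cases
\[
\bar x\in P,\qquad A\bar x=b,\qquad\|\bar x-x^0\|\leq C\e^\alpha,\qquad j_K(\bar x)\leq j_K(x^0)+C\e^\alpha.
\]
Hence $j_{K^\sharp}(\bar x)\leq j_{K^\sharp}(x^0)+C\e^\alpha$. This proves the first and third estimates in \eqref{rate}, and Lemma~\ref{lem-dual} gives the second.
\end{proof}

The next lemma lets us check \eqref{step} before taking convex hulls.

\begin{lmm}\label{lem-hull}
Let $S\ni0$ be compact and let $\scl z\cdot\geq0$ on $S$. Then $\conv(S)\cap z^\perp=\conv(S\cap z^\perp)$. If $\gamma\in(0,1]$ and $\dist(x,S\cap z^\perp)\leq C\scl zx^\gamma$ on $S$, then
\[
\dist\big(x,\conv(S)\cap z^\perp\big)\leq C\scl zx^\gamma\qquad\text{on }\conv(S).
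\]
If $S$ is finite, this holds with $\gamma=1$.
\end{lmm}

\begin{proof}
A convex combination of nonnegative numbers vanishes only if all terms of positive weight vanish. This gives the first claim. The inequality passes to convex combinations because its left-hand side is convex and its right-hand side is concave. The last claim is then immediate.
\end{proof}

\section{Proofs}

\paragraph{Outline of the proofs.}
Section~\ref{sec-strata} bounds the order of tangencies in terms of the dimension. Section~\ref{sec-generator} constructs the generator and proves Theorem~\ref{thm-tame}. Sections~\ref{sec-upper} and~\ref{sec-lower} prove the two parts of Theorem~\ref{thm-standard}. Theorems~\ref{thm-ball} and~\ref{thm-wild} are proved in Section~\ref{sec-counter}.

\subsection{Tangencies of bounded order}\label{sec-strata}

A \textbf{stratum} is a bounded, locally closed, tame set $M\subset\R^n$. It is \textbf{$\gamma$-regular} with respect to a linear subspace $L$ if every point of $M\cap L$ has a neighbourhood in $M$ on which
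\[
\dist(x,M\cap L)\leq C\dist(x,L)^\gamma.
\]
The constant may depend on the point and on $L$.

\begin{prpstn}\label{prop-strata}
For every $n$ there is $\gamma(n)\in(0,\tfrac12]$ such that every bounded tame subset of $\R^n$ is a finite union of strata, each of which is $\gamma(n)$-regular with respect to every linear subspace.
\end{prpstn}

The idea is that a tangency of high order at \emph{every} point of an open set is a system of differential equations, to which (RR) applies. If $H\in\mathcal R$, if $f$ is a formal power series with coefficients in $\mathcal R[1/H]$, and if $H[V](p)\neq0$, we write $f_{V,p}$ for the real series obtained by evaluating the coefficients on the sample $V$ at the point $p$.

\begin{lmm}\label{lem-noether}
Let $\mathcal V$ be a nonempty set of samples, and let $H\in\mathcal R$ satisfy $H[V]\not\equiv0$ for all $V\in\mathcal V$. Let $f\in\mathcal R[1/H][[x_1,\dots,x_j]]$ be such that $f_{V,p}$ converges whenever $V\in\mathcal V$ and $H[V](p)\neq0$. Then there is $\kappa$ such that, for every $V\in\mathcal V$, the germ $f_{V,p}$ satisfies $\Loj\kappa$ for all $p$ in a dense open subset of $\Omega_V$.
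\end{lmm}

\begin{proof}
We argue by induction on $j$, the case $j=0$ being trivial. We may split $\mathcal V$ into finitely many classes and treat each separately. Write $x=(x',x_j)$.

Apply (RR) to the numerators of the coefficients of $f$. We obtain an integer $D$ such that, if all coefficients of degree at most $D$ vanish identically on $V$, then all coefficients do. For such $V$ we have $f_{V,p}=0$, and there is nothing to prove.

For any other $V$, let $d\leq D$ be the least degree of a coefficient that does not vanish identically on $V$. On $V$, the homogeneous part of degree $d$ is a nonzero form with meromorphic coefficients. It is therefore nonzero at some $(v,1)$ with $v\in\{0,\dots,D\}^{j-1}$. By splitting $\mathcal V$, we may assume that $d$ and $v$ do not depend on $V$. After the substitution $x'\mapsto x'+x_jv$, we have
\[
f(0,x_j)=\sum_{i\geq0}c_ix_j^i,\qquad c_i[V]\equiv0\ \ (i<d),\qquad c_d[V]\not\equiv0
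\]
for all $V\in\mathcal V$. Delete from $f$ the terms $c_ix_j^i$ with $i<d$; this changes no $f_{V,p}$. Multiply $H$ by the numerator of $c_d$. Since $\Omega_V$ is connected, we still have $H[V]\not\equiv0$, and now $c_d$ is invertible in $\mathcal A=\mathcal R[1/H]$.

If $d=0$, then $f_{V,p}(0)\neq0$ on the dense open set where $H[V](p)\neq0$, and we are done. If $d\geq1$, formal Weierstrass preparation gives
\[
f=UW,\qquad W=x_j^d+a_1(x')x_j^{d-1}+\dots+a_d(x'),
\]
where $U$ is a unit of $\mathcal A[[x]]$, $a_i\in\mathcal A[[x']]$ and $a_i(0)=0$. Indeed, the usual recursion on the degree in $x'$ only requires inverting $x_j^{-d}f(0,x_j)$, whose constant term is $c_d$.

If $H[V](p)\neq0$, then $f_{V,p}=U_{V,p}W_{V,p}$ is a formal Weierstrass factorisation of a convergent series. By uniqueness of this factorisation, both factors converge. The functions $G_2,\dots,G_d$ of Appendix~\ref{app} are polynomials in the $a_i$ with integer coefficients. They are thus elements of $\mathcal A[[x']]$ with convergent evaluations. By induction, there is $\kappa'$, independent of $V$, such that all $(G_\nu)_{V,p}$ satisfy $\Loj{\kappa'}$ for $p$ in a dense open set. For these $p$, Lemma~\ref{lem-weierstrass} shows that $W_{V,p}$, and hence $f_{V,p}$, satisfies $\Loj\kappa$ with $\kappa=(d\kappa')^d$.
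\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-strata}]
For $1\leq k\leq n$, consider the set of \emph{all} samples $V=(\phi,E)$ on open subsets of $\R^k$, with values in $\R^n\times\R^{n\times n}$. Apply Lemma~\ref{lem-noether} with $H=1$ and
\[
f=\Big\|E\sum_{\beta\in\N^k}\frac{\partial^\beta\phi}{\beta!}\,x^\beta\Big\|^2,
\qquad\text{so that}\qquad f_{V,p}(x)=\|E(p)\,\phi(p+x)\|^2.
\]
Let $\kappa$ be the largest of the $n$ integers obtained. It depends only on $n$. Put $\gamma(n)=\min(\tfrac12,\tfrac2\kappa)$.

We now argue by induction on the dimension of the tame set. Points are regular with respect to every subspace. By (T1), it is enough to treat an analytic cell of dimension $k\geq1$, parametrised by $\phi:(0,1)^k\to\R^n$. Let $\mathcal B$ be the set of those $p\in(0,1)^k$ for which there is a matrix $E$ such that $x\mapsto\|E\phi(p+x)\|^2$ fails $\Loj\kappa$. This is a first-order condition on $(p,E)$, so $\mathcal B$ is tame.

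Suppose that $\mathcal B$ has an interior point. By tame selection and (T1), a matrix $E(p)$ witnessing the failure can be chosen analytically on some open ball. On this ball, the sample $(\phi,E)$ contradicts the choice of $\kappa$. Hence $\mathcal B$ has empty interior and $\dim\overline{\mathcal B}<k$.

The set $M=\phi\big((0,1)^k\setminus\overline{\mathcal B}\big)$ is open in the cell, so it is a stratum. Given $L$, let $E$ be the orthogonal projector onto $L^\perp$, so that $\|E\phi\|^2=\dist(\phi,L)^2$. Since $\phi$ is a locally Lipschitz homeomorphism onto the cell, $\Loj\kappa$ gives $\dist(x,M\cap L)\leq C\dist(x,L)^{2/\kappa}$ near each point of $M\cap L$. The rest of the cell has dimension less than $k$ and is covered by the induction hypothesis.
\end{proof}

\subsection{Construction of the generator}\label{sec-generator}

The constant in the definition of regularity may blow up near the boundary of a stratum. We compensate for this with one weight that works for all subspaces.

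Let $\psi:(0,1]\to(0,1]$ be the piecewise affine function with nodes $\psi(1/k)=1/\exp_k(k+1)$, $k\geq1$. It is increasing and $1$-Lipschitz, and for each $k$,
\begin{equation}\label{psi}
\psi(r)\leq1/\exp_k(1/r)\qquad\text{for }0<r\leq1/k.
\end{equation}
For a stratum $M$, the set $\partial M=\overline M\setminus M$ is compact. With the convention $\dist(x,\emptyset)=\infty$, define
\[
r(x)=\min\{1,\dist(x,\partial M)\},\qquad g(x)=\psi(r(x)),\qquad
\widehat M=\{0\}\cup\{g(x)^4x:\ x\in M\}.
\]
The function $g$ is positive and $1$-Lipschitz on $M$. The sets $M_r=\{x\in M:\ r(x)\geq r\}$ are compact and $\psi(r)\to0$ as $r\to0$, so $\widehat M$ is compact.

\begin{lmm}\label{lem-shrink}
Let $\gamma\in(0,\tfrac12]$. If $M$ is $\gamma$-regular with respect to $L$, then
\[
\dist(\hat x,\widehat M\cap L)\leq C\dist(\hat x,L)^\gamma\qquad\text{for all }\hat x\in\widehat M.
\]
\end{lmm}

\begin{proof}
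Put $\delta(x)=\min\{1,\dist(x,M\cap L)\}$. For $0<r\leq1$, let $c(r)$ be the least nonnegative constant such that $\delta(x)\leq c(r)\dist(x,L)^\gamma$ on $M_r$. It is finite by regularity and compactness. The function $c$ is nonincreasing and tame. By (T2) and \eqref{psi}, $\psi c$ is bounded on $(0,1]$. Therefore
\begin{equation}\label{weighted}
g(x)\,\delta(x)\leq C\dist(x,L)^\gamma\qquad\text{for all }x\in M.
\end{equation}

Let $x\in M\setminus L$ and $\hat x=g(x)^4x$. We claim that
\[
\dist(\hat x,\widehat M\cap L)\leq Cg(x)^3\delta(x).
\]
If $\delta(x)\geq g(x)$, compare $\hat x$ with $0\in\widehat M\cap L$. Otherwise, choose $x'\in M\cap L$ with $\|x-x'\|\leq2\delta(x)$. Then $g(x')\leq3g(x)$, and since $M$ is bounded,
\[
\|g(x)^4x-g(x')^4x'\|\leq g(x)^4\|x-x'\|+|g(x)^4-g(x')^4|\,\|x'\|\leq Cg(x)^3\delta(x).
\]
This proves the claim. Using \eqref{weighted}, $g\leq1$ and $4\gamma\leq2$, we conclude that
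\[
\dist(\hat x,\widehat M\cap L)\leq Cg(x)^2\dist(x,L)^\gamma\leq C\big(g(x)^4\dist(x,L)\big)^\gamma=C\dist(\hat x,L)^\gamma.\qedhere
\]
\end{proof}

Suppose that $P$ is the set of nonnegative combinations of points of the strata $M^1,\dots,M^q$. Then
\begin{equation}\label{generator}
K=\conv(S),\qquad S=\{0\}\cup\widehat{M^1}\cup\dots\cup\widehat{M^q},
\end{equation}
is a generator of $P$. If all these strata are $\gamma$-regular with respect to $L$, with $\gamma\leq\tfrac12$, Lemma~\ref{lem-shrink} gives
\begin{equation}\label{onS}
\dist(x,S\cap L)\leq C\dist(x,L)^\gamma\qquad\text{for all }x\in S.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm-tame}]
Apply Proposition~\ref{prop-strata} to the intersection of $P$ with the unit sphere, and define $K$ by \eqref{generator}. Let $z_1,\dots,z_d$ be any reduction sequence. By Lemma~\ref{lem-hull} and induction, $K\cap L_i=\conv(S\cap L_i)$.

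On $L_{i-1}$, the function $\dist(\cdot,L_i)$ is a multiple of $|\scl{z_i}\cdot|$. So \eqref{onS} gives
\[
\dist(x,S\cap L_i)\leq C\scl{z_i}x^{\gamma(n)}\qquad\text{for all }x\in S\cap L_{i-1}.
\]
By Lemma~\ref{lem-hull}, every step has exponent $\gamma(n)$. By Proposition~\ref{prop-reduction}, $K^\sharp$ has exponent $\alpha_n=\gamma(n)^{n-1}$ on all data.
\end{proof}

\subsection{Standard cones: the upper bound}\label{sec-upper}

\begin{lmm}\label{lem-blocks}
Every block $Q$ has a generator for which, in any reduction sequence, all steps have exponent $\tfrac12$ and all but at most $\ell(Q)$ steps have exponent $1$.
\end{lmm}

\begin{proof}
\emph{Type (S).} Take $K=\conv\{\zeta\zeta^\top:\|\zeta\|\leq1\}$. Each $F_{i-1}$ consists of the positive semidefinite matrices with range in some subspace $V$, and
\[
K\cap L_{i-1}=\conv\{\zeta\zeta^\top:\ \zeta\in V,\ \|\zeta\|\leq1\}.
\]
The quadratic form $\zeta^\top z_i\zeta$ is nonnegative on $V$. Its kernel $V'\subsetneq V$ is the subspace corresponding to $F_i$. If $\zeta\in V$ has norm at most $1$ and $\zeta'$ is its projection onto $V'$, then
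\[
\|\zeta\zeta^\top-\zeta'\zeta'^\top\|\leq2\|\zeta-\zeta'\|\leq C(\zeta^\top z_i\zeta)^{1/2}.
\]
Lemma~\ref{lem-hull} gives exponent $\tfrac12$. At most $r-1$ steps start with $\dim V\geq2$. For any other step, $K\cap L_{i-1}$ is a segment and the exponent is $1$.

\emph{Types (N) and (T).} We use \eqref{generator}, with strata covering the extreme points of a compact base of $Q$. A proper face of $Q$ has at most two extreme rays. Hence $K\cap L_i=\conv(S\cap L_i)$ is a polytope for $i\geq1$, and all steps after the first have exponent $1$ by Lemma~\ref{lem-hull}. For the first step, by \eqref{onS} and Lemma~\ref{lem-hull}, it suffices to find strata that are $\tfrac12$-regular with respect to $z^\perp$ whenever $z\neq0$ is nonnegative on $Q$.

For type (N), take the sets
\[
\{(1,\zeta):\ \|\zeta\|_p=1,\ \operatorname{supp}\zeta=I\},\qquad\emptyset\neq I\subset\{1,\dots,r\}.
\]
Suppose that $z$ vanishes at a point $(1,\bar\zeta)$ of this set, and put $\Phi=\|\cdot\|_p^p$. As $\Phi$ is differentiable, $z$ is a positive multiple of $(p,-\nabla\Phi(\bar\zeta))$. On the stratum, $\scl z{(1,\zeta)}$ is therefore a positive multiple of
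\[
\Phi(\zeta)-\Phi(\bar\zeta)-\scl{\nabla\Phi(\bar\zeta)}{\zeta-\bar\zeta}.
\]
The Hessian of $\Phi$ in the variables indexed by $I$ is positive definite at $\bar\zeta$. So $\|\zeta-\bar\zeta\|^2\leq C\scl z{(1,\zeta)}$ near $\bar\zeta$ in the stratum, as required.

For type (T), the cone is pointed and has nonempty interior, since otherwise it would be polyhedral. In suitable linear coordinates $(x_0,x_1,x_2)$, it has a base $\{1\}\times D$ with $D$ a tame planar convex body. The extreme points of $D$ form an infinite tame set containing no segment. By (T1), this set is a finite union of points and of graphs of nonaffine analytic functions $\varphi$ on open intervals, and at least one graph occurs. Each $\varphi''$ has finitely many zeros, so after subdividing we may assume that it has none. These points and graphs, placed in the plane $x_0=1$, are our strata.

On a graph, write $z=(z^0,z^1,z^2)$ and consider the nonnegative function $z^0+z^1\theta+z^2\varphi(\theta)$. At a zero, its first derivative vanishes. Its second derivative $z^2\varphi''(\theta)$ does not, since otherwise $z=0$. This gives $\tfrac12$-regularity.
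\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-standard} (i)]
Let $K$ be the product of the generators given by Lemma~\ref{lem-blocks}. A linear form is nonnegative on a product of cones exactly when each component is nonnegative on its factor. It then dominates each component on the product, and its zero set there is the product of their zero sets. Thus a reduction sequence for $P$ induces one in each block, once we omit the steps that leave this block unchanged.

It follows that every step has exponent $\tfrac12$ for $K$, and all but at most $\ell$ have exponent $1$. The sequence of Proposition~\ref{prop-reduction} has at most $m-1$ steps. Hence $K^\sharp$ has exponent $\alpha(m)$.
\end{proof}

\begin{rmrk}\label{rk-explicit}
For $\Qe$, Lemma~\ref{lem-blocks} also holds with the explicit generator
\[
K=\conv\Big(\{0,\ (-1,0,0),\ (0,0,1)\}\cup\{s(\theta):\theta\in\R\}\Big),\qquad
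s(\theta)=e^{-\theta^2}(\theta,1,e^\theta).
\]
Indeed, let $z=(z^1,z^2,z^3)\neq0$ be nonnegative on $\Qe$. The function $z^1\theta+z^2+z^3e^\theta$ has at most one zero, where its second derivative is positive. It is also bounded below by $ce^{-|\theta|}$ for large $|\theta|$, with $c>0$. For such $\theta$,
\[
\|s(\theta)\|^2\leq3e^{-2\theta^2+2|\theta|}\leq C\scl z{s(\theta)}.
\]
So Lemma~\ref{lem-hull} applies to the first step with $\gamma=\tfrac12$. Later steps take place in polytopes.
\end{rmrk}

\subsection{Standard cones: the lower bound}\label{sec-lower}

A gauge may jump upwards when one leaves a given boundary point of $P$, so we cannot fix the data in advance. The first lemma finds a point at which prescribed small displacements, taken with a suitable sign, do not increase the gauge. The second builds data around such a point.

\begin{lmm}\label{lem-steinhaus}
Let $U\subset\R^d$ be open, let $f:U\to\R$ be Borel, let $Z\subset U$ be a Borel set of positive measure, and let $h_i\to0$ in $\R^d$. There are $\theta\in Z$ and $\tau\in\{-1,1\}$ such that $f(\theta+\tau h_i)\leq f(\theta)$ for infinitely many $i$.
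\end{lmm}

\begin{proof}
Otherwise, $Z$ is the union of the Borel sets
\[
Z_k=\{\theta\in Z:\ \theta\pm h_i\in U\text{ and }f(\theta\pm h_i)>f(\theta)\text{ for both signs and all }i\geq k\}.
\]
Some $Z_k$ has positive measure. By Steinhaus' theorem \cite{Stromberg}, $Z_k-Z_k$ is a neighbourhood of $0$. So there are $i\geq k$ and $\theta$ with $\theta,\theta+h_i\in Z_k$. This gives $f(\theta)<f(\theta+h_i)<f(\theta)$, which is absurd.
\end{proof}

\begin{lmm}\label{lem-tilt}
Let $K$ be a generator of $P$, let $B:X\to\R^d$ be linear, and put $F=P\cap\ker B$. Let $\bar x\in\ri F$ be nonzero, and let $u$ be a linear form vanishing on $F$. Suppose that, for $s$ in a set $T\subset(0,1]$ accumulating at $0$, there are points $x(s)\in P$ with
\[
u(x(s))=s,\qquad\|x(s)-\bar x\|\leq Rs,\qquad j_K(x(s))\leq j_K(\bar x)+Rs,
\]
where $R$ is a constant. Then there are data with $d+1$ equations such that $\Delta(\e)\geq s/2$ whenever $s\in T$ is small enough and $\e\geq\|Bx(s)\|$.
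\end{lmm}

\begin{proof}
Put $\lambda=j_K(\bar x)>0$. The restriction of $j_K$ to $F$ has a subgradient $v$ at the relative interior point $\bar x$ \cite[Theorem 23.4]{Rockafellar}. By homogeneity, $\scl v{\bar x}=\lambda$ and $\scl v\cdot\leq j_K$ on $F$. Define
\[
a(x)=\scl vx+(R\|v\|+R+1)\,u(x),\qquad Ax=(Bx,a(x)),\qquad b=A\bar x=(0,\lambda).
\]
Any solution $x$ of \eqref{problem} lies in $F$, so $j_K(x)\geq\scl vx=a(x)=\lambda$. Hence $\sqrt{2\pi_0}=\lambda$.

On the other hand, $a(x(s))\geq\lambda+(R+1)s$. The point $x'=\lambda x(s)/a(x(s))$ thus satisfies $\|Ax'-b\|\leq\|Bx(s)\|$ and
\[
j_K(x')\leq\lambda\,\frac{\lambda+Rs}{\lambda+(R+1)s}\leq\lambda-\frac s2
\]
as soon as $(R+1)s\leq\lambda$.
\end{proof}

\begin{rmrk}\label{rk-canonical}
For the canonical generator, the third hypothesis follows from the second. On $\Qe$, take $Bx=x_3$, $u(x)=x_2$, $\bar x=(-1,0,0)$ and $x(s)=(-1,s,se^{-1/s})$. This gives $\Delta(e^{-1/s})\geq s/2$ for all small $s$. On the $p$-norm cone of $\R^3$, take $Bx=x_0-x_1$, $u(x)=x_2$, $\bar x=(1,1,0)$ and $x(s)=(1,(1-s^p)^{1/p},s)$. This gives $\Delta(s^p)\geq s/2$.
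\end{rmrk}

We next describe a family of points at each of which Sturm's chain can be built.

\begin{lmm}\label{lem-chart}
Let $P$ and $\ell$ be as in Theorem~\ref{thm-standard}, and let $1\leq d\leq\ell$. There are a nonempty open set $U\subset\R^d$ and an analytic map $\xi:U\to P\setminus\{0\}$ with the following property. For each $\theta\in U$, there are linear forms $u_k,q_k$, vectors $w_k\in P$ $(1\leq k\leq d)$ and a constant $c>0$ such that:
\begin{itemize}
\item[(a)] $q_k\geq0$ on $P$, and $u_k=0$ on $P\cap\ker q_k$;
\item[(b)] $\xi(\theta)\in\ri(P\cap\ker q_1\cap\dots\cap\ker q_d)$;
\item[(c)] $u_k(\xi(\theta+h))=h_k$ and $q_k(\xi(\theta+h))\leq ch_k^2$ for small $h$;
\item[(d)] $u_k(w_l)=0$ for all $k,l$, while $q_k(w_l)$ is $1$ if $k=l$ and $0$ otherwise.
\end{itemize}
\end{lmm}

\begin{proof}
Write $d=\sum_ad_a$ with $0\leq d_a\leq\ell(Q_a)$. In a block with $d_a=0$, let $\xi$ be a fixed relative interior point. The properties pass to products, so it remains to treat a single block with $d\geq1$.

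For type (S), let $e_0,\dots,e_{r-1}$ be the standard basis. Put $\zeta(\theta)=e_0+\sum_{k=1}^d\theta_ke_k$, $f_k=e_k-\theta_ke_0$, and
\[
\xi(\theta)=\zeta(\theta)\zeta(\theta)^\top+\sum_{k>d}e_ke_k^\top,\qquad
q_k(x)=f_k^\top xf_k,\qquad u_k(x)=f_k^\top xe_0,\qquad w_k=e_ke_k^\top.
\]
If $x$ is positive semidefinite and $q_k(x)=0$, then $xf_k=0$, which gives (a). The kernel of $\xi(\theta)$ is spanned by $f_1,\dots,f_d$, which gives (b). Properties (c) and (d) follow by substitution.

For types (N) and (T), we have $d=1$ and we take $\xi(\theta)=(1,\theta,\varphi(\theta),0,\dots,0)$. For type (N), let $\varphi(\theta)=-(1-\theta^p)^{1/p}$ on $(0,1)$. For type (T), let $\varphi$ be one of the functions in the proof of Lemma~\ref{lem-blocks}, with $\varphi''>0$ after a possible change of sign of $x_2$. Put
\begin{equation}\label{uq}
u(x)=x_1-\theta x_0,\qquad q(x)=x_2-\varphi(\theta)x_0-\varphi'(\theta)u(x).
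\end{equation}
Then $\ker q$ is the supporting hyperplane at $\xi(\theta)$. Since the base is strictly convex near this point, $q$ is nonnegative on the block and vanishes only on $\R_+\xi(\theta)$. This gives (a) and (b), and Taylor's formula gives (c). Finally, with $e_2$ the basis vector of the coordinate $x_2$, the point $\xi(\theta)+te_2$ lies in the block for small $t>0$. So $w=t^{-1}\xi(\theta)+e_2$ satisfies (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-standard} (ii)]
By Lemma~\ref{lem-dual}, it is enough to prove the statement about $\Delta$. Let $K$ be any generator and put $d=\min(m-1,\ell)$. If $d=0$, take any data. Multiplying an exact minimiser by $1-\e/\|b\|$ shows that $\Delta(\e)\geq\e\sqrt{2\pi_0}/\|b\|$ for $\e\leq\|b\|$.

Assume that $d\geq1$. Take $\xi$ from Lemma~\ref{lem-chart}, and put
\[
h(s)=(s,s^2,s^4,\dots,s^{2^{d-1}}).
\]
The function $j_K\circ\xi$ is finite and lower semicontinuous. By Lemma~\ref{lem-steinhaus}, applied to the sequence $h(1/i)$, there are $\theta\in U$, a sign $\tau$ and a set $T$ accumulating at $0$ such that
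\begin{equation}\label{nojump}
j_K\big(\xi(\theta+\tau h(s))\big)\leq j_K(\xi(\theta))\qquad\text{for all }s\in T.
\end{equation}
With the forms and vectors associated with this $\theta$, define
\[
B=(q_1-\tau cu_2,\ \dots,\ q_{d-1}-\tau cu_d,\ q_d).
\]
Using (a) from the last component to the first, we find $P\cap\ker B=P\cap\bigcap_k\ker q_k$. The point $\bar x=\xi(\theta)$ lies in the relative interior of this set, and $u=\tau u_1$ vanishes on it.

For small $s\in T$, put
\[
\mu_k=cs^{2^k}-q_k\big(\xi(\theta+\tau h(s))\big),\qquad
x(s)=\xi(\theta+\tau h(s))+\sum_{k=1}^d\mu_kw_k.
\]
By (a) and (c), $0\leq\mu_k\leq cs^2$. Hence $x(s)\in P$ and $\|x(s)-\bar x\|=O(s)$. By \eqref{nojump} and sublinearity, $j_K(x(s))\leq j_K(\bar x)+O(s^2)$. By (c) and (d),
\[
q_k(x(s))=cs^{2^k},\qquad\tau u_k(x(s))=s^{2^{k-1}}.
\]
Therefore $u(x(s))=s$ and $Bx(s)=(0,\dots,0,cs^{2^d})$. Lemma~\ref{lem-tilt} provides data with $d+1$ equations such that
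\[
\Delta\big(cs^{2^d}\big)\geq s/2\qquad\text{for all small }s\in T.
\]
Appending $m-d-1$ equations $0=0$ does not change $\Delta$, and the result follows.
\end{proof}

\section{Cones and generators with slower rates}\label{sec-counter}

\subsection{Generators containing a relative neighbourhood of the origin}

\begin{proof}[Proof of Theorem~\ref{thm-ball}]
The hypothesis gives $j_K(x)\leq\|x\|/\rho$ on $P$. Write $x=(x^1,\dots,x^N)$ with $x^a\in\R^3$. The points
\[
\xi(\theta)=(\theta,1,e^\theta),\qquad p(r)=(-1,r,re^{-1/r})\quad(r>0),\qquad p(0)=(-1,0,0)
\]
belong to $\Qe$. Put $\Xi(\theta)=(\xi(\theta),p(0),\dots,p(0))$. Lemma~\ref{lem-steinhaus} gives $\theta\in\R$, a sign $\tau$ and a set $T$ accumulating at $0$ such that $j_K(\Xi(\theta+\tau s))\leq j_K(\Xi(\theta))$ for $s\in T$.

Define the linear forms
\[
u(x)=\tau(x^1_1-\theta x^1_2),\qquad q(x)=x^1_3-e^\theta x^1_2-e^\theta(x_1^1-\theta x^1_2).
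\]
On $P$, the form $q$ is nonnegative and vanishes exactly when $x^1\in\R_+\xi(\theta)$. Let $B$ have the $N$ components
\[
q(x)-x^2_2,\qquad x^a_3-x^{a+1}_2\quad(2\leq a<N),\qquad x^N_3.
\]
In $\Qe$, $x_3=0$ implies $x_2=0$. Reading the components backwards, we get
\[
P\cap\ker B=\R_+\xi(\theta)\times(\R_+p(0))^{N-1}.
\]
This set has $\bar x=\Xi(\theta)$ in its relative interior, and $u$ vanishes on it.

For small $s\in T$, put
\[
r_2=s^{-1}q(\Xi(\theta+\tau s))=s^{-1}e^\theta(e^{\tau s}-1-\tau s),\qquad r_{a+1}=r_ae^{-1/r_a}.
\]
Then $0<r_2\leq cs\leq1$, where $c=e^\theta$. Define
\[
x(s)=(1-s)\,\Xi(\theta+\tau s)+s\,\big(\xi(\theta+\tau s),p(r_2),\dots,p(r_N)\big)\in P.
\]
The vector multiplied by $s$ is bounded, so its gauge is bounded. Hence $j_K(x(s))\leq j_K(\bar x)+O(s)$. Also $\|x(s)-\bar x\|=O(s)$, $u(x(s))=s$ and $Bx(s)=(0,\dots,0,sr_{N+1})$.

Since $1/r_{a+1}\geq\exp(1/r_a)$, we have $\|Bx(s)\|\leq\e_s$, where $\e_s=1/\exp_{N-1}(1/(cs))$. Lemma~\ref{lem-tilt} gives data with $N+1$ equations such that, for all small $s\in T$,
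\[
\Delta(\e_s)\geq\frac s2=\frac1{2c\log_{N-1}(1/\e_s)}.\qedhere
\]
\end{proof}

\subsection{Cones that are not tame}

In Section~\ref{sec-generator}, the very flat parts of the cone were confined to the boundaries of finitely many strata. We now spread them over a set of positive measure.

\begin{proof}[Proof of Theorem~\ref{thm-wild}]
Put $s_i=2^{-i}$ for $i\geq1$, and choose $\e_i$ strictly decreasing to $0$ with $\omega(\e_i)\leq s_i/i$. Let $\eta$ be continuous and nondecreasing on $[0,1]$, with $\eta(0)=0$ and $\eta(s_i)=\e_i$. Let $Z\subset(0,1)$ be compact, nowhere dense and of positive measure. Choose $\varphi\in C^2([0,1])$ with
\[
\varphi''(\theta)=\eta(\dist(\theta,Z)).
\]
This function is strictly convex, because $\varphi''>0$ on a dense open set. Let $P$ be the convex cone generated by the points $\xi(\theta)=(1,\theta,\varphi(\theta))$, $0\leq\theta\leq1$. It has a compact base, so it is closed.

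Let $K$ be any generator. Lemma~\ref{lem-steinhaus} gives $\theta\in Z$ and a sign $\tau$ with $j_K(\xi(\theta+\tau s_i))\leq j_K(\xi(\theta))$ for infinitely many $i$. Define $u$ and $q$ by \eqref{uq}. By strict convexity, $P\cap\ker q=\R_+\xi(\theta)$. Since $\theta\in Z$, Taylor's formula gives, for large $i$,
\[
0\leq q(\xi(\theta+\tau s_i))\leq\tfrac12s_i^2\,\eta(s_i)\leq\e_i.
\]
Apply Lemma~\ref{lem-tilt} with $B=q$, the form $\tau u$, $\bar x=\xi(\theta)$ and $x(s)=\xi(\theta+\tau s)$. We obtain data with two equations such that $\Delta(\e_i)\geq s_i/2\geq i\,\omega(\e_i)/2$ for infinitely many $i$.
\end{proof}

\appendix
\section{The \L ojasiewicz inequality for a Weierstrass polynomial}\label{app}

The argument below is a form of the classical induction on discriminants, which goes back to \L ojasiewicz \cite{Loj}. We include it because we need to know what the exponent depends on.

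Let $W(x',t)=t^d+a_1(x')t^{d-1}+\dots+a_d(x')$, where $d\geq1$ and the $a_i$ are real analytic germs vanishing at $0$. Let $t_1,\dots,t_d$ be the complex roots of $W(x',\cdot)$, with multiplicity, and let $\mu(x')$ be the number of distinct roots. For $2\leq\nu\leq d$, put
\[
D_\nu=\sum_{\substack{I\subset\{1,\dots,d\}\\|I|=\nu}}\ \prod_{\substack{i,l\in I\\i<l}}(t_i-t_l)^2,
\qquad G_\nu=D_\nu^2+\dots+D_d^2.
\]
By symmetry, these are polynomials in $a_1,\dots,a_d$ with integer coefficients. If $\nu>\mu(x')$, then $D_\nu(x')=0$. If $\nu=\mu(x')$, then $D_\nu(x')$ is the product of the multiplicities times the product of the squared differences of the distinct roots, which is nonzero. Hence
\[
Z(G_\nu)=\{x':\ \mu(x')<\nu\}\ni0.
\]

\begin{lmm}\label{lem-weierstrass}
If $G_2,\dots,G_d$ satisfy $\Loj\kappa$, then $W$ satisfies $\Loj{(d\kappa)^d}$.
\end{lmm}

\begin{proof}
Put $\beta=1/(d\kappa)$. We prove by induction on $\nu\in\{1,\dots,d\}$ that
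\[
\dist\big((x',t),Z(W)\big)\leq C|W(x',t)|^{\beta^\nu}
\]
for all real $(x',t)$ near $0$ with $\mu(x')\leq\nu$. The neighbourhood may shrink at each step.

Let $\delta=|W(x',t)|\leq1$. Some root, say $t_1$, satisfies $|t-t_1|\leq\delta^{1/d}$. If $t_1$ is real, the inequality holds. This is always so when $\mu(x')=1$, which settles the case $\nu=1$.

For $\nu\geq2$, it remains to consider the case where $\mu(x')=\nu$ and $t_1$ is not real. Then $t_1$ and its conjugate are distinct roots at distance at most $2\delta^{1/d}$. All roots are bounded, so
\[
G_\nu(x')=D_\nu(x')^2\leq C\delta^{4/d}\leq C\delta^{1/d}.
\]
Let $x''$ be a point of $Z(G_\nu)$ nearest to $x'$. Then $\|x''\|\leq2\|x'\|$, and $\Loj\kappa$ gives $\|x''-x'\|\leq C\delta^\beta$. Since $W$ is Lipschitz near $0$, we get $|W(x'',t)|\leq C\delta^\beta$. As $\mu(x'')<\nu$, the induction hypothesis applies at $(x'',t)$, and
\[
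\dist\big((x',t),Z(W)\big)\leq C\delta^\beta+C(\delta^\beta)^{\beta^{\nu-1}}\leq C\delta^{\beta^\nu}.
\]
The case $\nu=d$ is the statement of the lemma.
\end{proof}

\end{document}
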